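# Weak-Noise Lower Bound for Nonlinear Communication Channel with Arbitrarily Small Dispersion via Radiation of Pulse Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite isolated block of pulses of fixed shape in a fiber described by the nonlinear Schrödinger equation with additive Gaussian noise. The dispersion is nonzero, has either sign, and may be arbitrarily small. The detector has unlimited bandwidth. It performs the backward propagation and applies two real linear filters per symbol, selected from a coarse estimate of the input. We let the noise power tend to zero first and then increase the signal power $P$. For smooth real envelopes with jumps at both ends of the time slot, including a Gaussian cut to its slot, we prove that the mutual information per symbol can grow at least as $\log P-O(\log\log P)$, in contrast to the nondispersive $\log\log P$ law. For every $\delta>0$ we construct a chirped envelope of constant modulus that gives at least $(5/4-\delta)\log P$, which exceeds the growth in the linear channel. These rates are per symbol and are not spectral efficiencies.

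## 1. Introduction

The information carried by an optical pulse is limited by the amplifier noise and by its interaction with the signal. When the noise is weak, this limit is controlled by the correlators of the symbols recovered by the detector. The Kerr effect converts amplitude noise into phase noise [1], so these correlators usually grow with the signal power. We ask how much of the resulting loss a better recovery procedure can remove when the dispersion is small but nonzero.

The channel is the stochastic nonlinear Schrödinger equation (NLSE)

$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\Pi\eta,\qquad \langle\eta(z,t)\bar\eta(z',t')\rangle=Q\,\delta(z-z')\delta(t-t'),\tag{1}$$

with $\gamma>0$, $t\in\mathbb R$, input $X=\psi(0,\cdot)$ and output $Y=\psi(L,\cdot)$. The noise $\eta$ is circular Gaussian. Its cutoff $\Pi$ is an arbitrary orthogonal projection of finite rank in $L^2(\mathbb R)$. A scheme adapted to a noise cutoff can gain information artificially [2], so we require the input distribution and the detector to be independent of $\Pi$.

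Several approaches to Eq. (1) are known. For $\beta=0$ and weak noise, the capacity grows as $\log\log P$, both per sample [3] and for pulses recovered by projection on their envelope [4]. Reznichenko and Terekhov [5], whose work is our starting point, found the first dispersion correction to the correlators of this projection. Other perturbative results appear in [6, 7]. At fixed noise power, which is a different limit from ours, lower bounds $\frac12\log P$ are known for the nondispersive and split-step models [8, 9]. It is also known that projection on the envelope can be suboptimal [10], and the noise of the scattering data has been used to estimate rates [11, 12].

The bound $\log(1+\mathrm{SNR})$ of [13] refers to all degrees of freedom of the field and does not restrict the rate per input symbol. A perturbative excess over Shannon's formula in the input bandwidth was reported in [14]. A pre-log above one occurs in a perturbative model that does not conserve energy [15]. None of these works proves growth as fast as $\log P$ per symbol for Eq. (1).

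We keep the pulse modulation and the backward propagation of [5], omit the output averaging, and change the functions on which the recovered signal is projected. For an isolated block and $Q\to0$, we obtain the pre-log 1 for real envelopes with jumps at their ends, and pre-logs approaching $5/4$ for explicit chirped envelopes.

The mechanism is as follows. A jump of the envelope emits weak fast radiation. Part of it crosses the pulse and records the pulse energy through cross-phase modulation before much noise has been added. Afterwards it travels almost linearly. A chirp supplies a larger amount of weak radiation, which carries the phase.

Section 2 defines the signals. Section 3 bounds the noise of the projections, without expanding in $\beta$ or $\gamma$. Section 4 constructs the filters. The correlators and the main theorem are in Sec. 5.

## 2. Input signal model

The input is a block of $N$ pulses,

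$$X(t)=\sum_{j=1}^N C_j\,g(t/T_0+j),\qquad |C_j|^2\le P,\tag{2}$$

where $g$ vanishes outside $[0,1]$ and $\int|g|^2=1$. The envelope does not depend on $P$, $\beta$ or $Q$. We consider two types.

**Type I.** The function $g$ is real and $C^2$ on $[0,1]$, and $g(0)g(1)\neq0$. Examples are the rectangle and the Gaussian of [5] cut to its slot. For this type we put $\nu=0$.

**Type II.** For a fixed $\nu\ge3$,

$$g(t)=\exp\{i\pi(2t)^{-\nu}\}\quad(0<t<\tfrac12),\qquad g(t)=1\quad(\tfrac12\le t\le1).\tag{3}$$

We use the parameters

$$\mathrm{SNR}=\frac{PT_0}{QL},\quad \widetilde\beta=\frac{|\beta|L}{T_0^2},\quad \mu=\gamma LP,\quad A^2=\frac{\mu}{2\widetilde\beta},\quad \epsilon=\frac1{\log A},\quad \alpha=\frac{\nu+2}{2\nu+2}.\tag{4}$$

Note that $1/2<\alpha\le1$. We assume that $0<\widetilde\beta\le1$ and that $A$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N$ and $g$, unless stated otherwise. The symbol $o(\cdot)$ refers to $A\to\infty$ and is uniform in the other variables.

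Measure $t$ in units of $T_0$ and $z$ in units of $T_0^2/|\beta|$. Put $q=A\psi/\sqrt P$ if $\beta<0$ and $q=A\bar\psi/\sqrt P$ if $\beta>0$. With $\sigma=\operatorname{sign}\beta$, the noiseless equation becomes

$$iq_z+q_{tt}-2\sigma|q|^2q=0,\qquad q_0(t)=\sum_j\rho_je^{i\phi_j}g(t+j),\tag{5}$$

where $g$ is replaced by $\bar g$ if $\beta>0$. The fiber has length $\widetilde\beta$, and the new noise power $Q_1$ satisfies $A^2/Q_1=\widetilde\beta\,\mathrm{SNR}$.

We take the symbols $\rho_je^{i\phi_j}$ from the compact set

$$\mathcal A=\{A/2\le\rho_j\le A\ \ (j\le N),\quad |\sin(\phi_{j+1}-\phi_j)|\ge1/2\ \ (j<N)\}\subset\mathbb C^N.\tag{6}$$

Its volume is $\asymp A^{2N}$.

## 3. Stochastic NLSE and the noise of one projection

### 3.1. Linearization

Write $(w,F)=\operatorname{Re}\int\bar wF\,dt$, and let $\|\cdot\|$ be the $L^2$ norm. Let $U(z)$ be the real-linear propagator of

$$iF_z+F_{tt}-4\sigma|q|^2F-2\sigma q^2\bar F=0,\tag{7}$$

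where $q$ solves (5). For a filter $w\in L^2$ define

$$w(z)=-iU(z)(iw),\qquad \mathcal V[w]=\int_0^1\|w(z)\|^2dz.\tag{8}$$

Equation (7) conserves $(iF_1,F_2)$, and therefore $(w(z),U(z)F)=(w,F)$.

Equation (5) is globally well posed in $L^2$, with solutions in $\mathcal X=C_zL^2_t\cap L^6_{z,t}$ on bounded intervals of $z$ [16]. The noise adds a term $\sqrt{Q_1}\,\mathcal Z$ to its Duhamel formula. Here $\mathcal Z=\int_0^ze^{i(z-z')\partial_t^2}\Pi\,d\mathcal B(z')$, the process $\mathcal B$ is a standard complex cylindrical Wiener process, and $\Pi$ is the rescaled cutoff. The Doob and Strichartz inequalities give $\langle\|\mathcal Z\|_{\mathcal X}^2\rangle<\infty$.

By the Strichartz inequality, the cubic Duhamel term is a smooth map of $\mathcal X$. The linearized integral equation is uniquely solvable on successive short intervals. The implicit function theorem then shows that the solution depends smoothly on $q_0$ and on a small added term. In particular, $U(z)$ is continuous in $q_0$ in operator norm, uniformly for $0\le z\le1$.

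Consequently, when $\sqrt{Q_1}\|\mathcal Z\|_{\mathcal X}$ is small, the signal recovered by backward propagation is

$$\widetilde q_0=q_0+\sqrt{Q_1}\,\xi+O_A\big(Q_1\|\mathcal Z\|^2_{\mathcal X}\big),\qquad \xi=\int_0^{\widetilde\beta}U(z)^{-1}\Pi\,d\mathcal B(z),\tag{9}$$

in $L^2$, uniformly on $\mathcal A$. The Itô isometry gives

$$\langle(w,\xi)^2\rangle=\frac12\int_0^{\widetilde\beta}\|\Pi w(z)\|^2dz\le\frac12\mathcal V[w].\tag{10}$$

We therefore need filters that are sensitive to the symbols and have small $\mathcal V$.

### 3.2. Solutions of the linearized equation

In the rest of this section, $q_0$ is smooth and has compact support in $t\le0$. We use standard facts about the Zakharov–Shabat system [17]. Equation (5) is the compatibility condition of

$$\Psi_t=(-ik\sigma_3+\mathsf q)\Psi,\qquad \Psi_z=\big(-2ik^2\sigma_3+2k\mathsf q+i\sigma_3(\mathsf q_t-\mathsf q^2)\big)\Psi,\qquad \mathsf q=\begin{pmatrix}0&q\\q^*&0\end{pmatrix},\tag{11}$$

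where $q^*=\sigma\bar q$ and $\sigma_3=\operatorname{diag}(1,-1)$. Put $k=x+iy$ and $\theta=2kt+4k^2z$, so that $\operatorname{Im}\theta=2y(t+4xz)$.

For $y\ge0$ there are Jost solutions $e^{-i\theta/2}f$ and $e^{i\theta/2}n$, with $f\to(1,0)^T$ as $t\to-\infty$ and $n\to(0,1)^T$ as $t\to+\infty$. The matrix with columns $f,n$ is $1+O(1/k)$ as $k\to\infty$ in this half-plane, for fixed $q_0,z,t$. Both vectors extend to entire functions of $k$, because this holds at $z=0$ and (11) is polynomial in $k$.

Put $(a,b)^T=f|_{z=t=0}$. Then $a=f_1n_2-f_2n_1$, and for $y>0$ one has $f\to(a,0)^T$ as $t\to+\infty$. With $F^\sharp(k)=\overline{F(\bar k)}$, define

$$r=b/a,\qquad m=f/a,\qquad \tilde n=(n_2^\sharp,\sigma n_1^\sharp)^T,\qquad \tilde m=(\sigma m_2^\sharp,m_1^\sharp)^T.$$

The scattering relations read

$$m=\tilde n+re^{i\theta}n,\qquad \tilde m=n+\sigma r^\sharp e^{-i\theta}\tilde n.\tag{12}$$

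Substitution of (11) shows that $c\Psi_1^2+\sigma\overline{c\Psi_2^2}$ solves (7) for every constant $c$. These are Kaup's squared eigenfunctions [18].

Fix $K$ with $A\le K\le A^2$. Let $J=[-4K,-2K]$ and $J_s=[-3K-s,-2K-s]$, and let $\chi=K^{-1}\int_0^K\mathbf 1_{J_s}ds$ be the tent function on $J$. For $h$ analytic near $J+i[-1,1]$, put

$$V_j=\int\chi\,h\,e^{-i\theta}m_j^2\,dk,\qquad w_h(z)=\sigma V_1-\overline{V_2}.\tag{13}$$

Then $iw_h(z)$ solves (7). Varying the first equation in (11) at $z=0$ gives $\delta r=\int e^{-2ikt}(m_1^2\delta q^*-m_2^2\delta q)\,dt$. Thus the filter $w_h=w_h(0)$ satisfies

$$(w_h,\delta q_0)=\operatorname{Re}\int\chi\,h\,\delta r\,dk.\tag{14}$$

Assume that $\|q_0\|\le K$ and that, in the quadrant $x\le-K/2$, $y\ge-1$,

$$a\ne0,\qquad |r|\lesssim\epsilon\,(K/|k|)^\alpha,\qquad |a|\gtrsim1\ \text{ for }|y|\le1.\tag{15}$$

No condition is imposed on the rest of the spectrum, which may contain many solitons. For $|h|\le1$ on $J+i[-1,1]$ we shall prove

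$$\|V_j(z,\cdot)\|^2\lesssim K\min(K,1/z),\qquad 0<z\le1.\tag{16}$$

### 3.3. The region $t\le4Kz$

We first show that for each $z$ there is a function $R\ge0$ with $\|R\|\le1$ such that

$$\frac1K\int_J|m(x+iy)|^2dx\lesssim1+R(t),\qquad 0\le y\le1.\tag{17}$$

For $\sigma=-1$, Eq. (11) gives $\partial_t|f|^2=-4y|f_2|^2$. Hence $|f|\le1$, and (15) gives (17) with $R=0$.

For $\sigma=1$ we have

$$\partial_t(|f_1|^2-|f_2|^2)=4y|f_2|^2,\qquad \partial_t(|n_2|^2-|n_1|^2)=-4y|n_1|^2,$$

so both differences are at least 1. The ratios $s_-=f_2/f_1$ and $s_+=n_1/n_2$ therefore lie in the unit disc. Since $m_1=1/[n_2(1-s_+s_-)]$,

$$|m|^2\le2\,\frac{1-|s_+|^2}{|1-s_+s_-|^2}\le2H,\qquad H=\operatorname{Re}\frac{1+s_+s_-}{1-s_+s_-}.$$

The function $H$ is positive and harmonic in the upper half-plane. The Poisson formula and Harnack's inequality give $K^{-1}\int_JH(x+iy)\,dx\lesssim H(iK)$.

At $k=iK$ put $R=|s_-|/(1-|s_-|^2)$, so that $H(iK)\le1+4R$. The Riccati equation $\partial_ts_-=-2Ks_-+\bar q-qs_-^2$ implies

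$$\partial_t(1-|s_-|^2)^{-1}\le-4KR^2+2|q|R.$$

Since $s_-\to0$ at both infinities, integration gives $\|R\|\le\|q\|/(2K)\le1$. This proves (17).

Now put $d=8Kz-t\ge4Kz$. Replace each interval $J_s$ by the other three sides of the rectangle $J_s+i[0,1]$, on which $|e^{-i\theta}|\le e^{-2yd}$. Averaging over $s$ and using (17), we obtain

$$|V_j|\lesssim(1+R)\big(Ke^{-2d}+(1+d)^{-1}\big).$$

The squared norm over $t\le4Kz$ is thus $O(1+K^2e^{-16Kz})$, as required by (16).

### 3.4. The region $t\ge4Kz$

Here the stationary point $k_0=-t/(4z)$ satisfies $k_0\le-K$. We use the factorization of Deift and Zhou [19]. To avoid the zeros of $a$, we use entire solutions near them, in the spirit of [20].

Put $D=1-\sigma rr^\sharp$ and define a matrix by its columns:

$$M_0=\begin{cases}(m,\ n),&x<-K/2,\ y>1,\\ (\tilde n,\ \tilde m),&x<-K/2,\ y<-1,\\ (m,\ \tilde m/D),&x<k_0,\ 0<y<1,\\ (m/D,\ \tilde m),&x<k_0,\ -1<y<0,\\ (\tilde n,\ n),&\text{elsewhere.}\end{cases}\tag{18}$$

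Its jump on $(-\infty,k_0)$ is $\operatorname{diag}(D,1/D)$. We remove this jump by setting

$$M=M_0\operatorname{diag}(e^{-\Lambda},e^{\Lambda}),\qquad \Lambda(k)=\frac1{2\pi i}\int_{-\infty}^{k_0}\frac{\log D(s)}{s-k}\,ds.$$

The function $\log D$ is real and $O(\epsilon^2)$ on this ray, so $\operatorname{Re}\Lambda=O(\epsilon^2)$ everywhere.

The remaining jump contour $\Sigma$ consists of:

- the horizontal rays $y=\pm1$, $x\le-K/2$;
- the vertical rays $x=-K/2$, $|y|\ge1$;
- the segment $k_0+i[-1,1]$.

The jumps are read from (12) and its consequences

$$\tilde m/D=n+\sigma(r^\sharp/D)e^{-i\theta}m,\qquad m/D=\tilde n+(r/D)e^{i\theta}\tilde m.$$

On the rays each jump is triangular and contains the decaying exponential. On the segment it is a product of two triangular matrices, and $\theta$ is real. By (15), therefore,

$$M_+=M_-(1+W),\qquad |W(s)|\lesssim\epsilon\,(K/|s|)^\alpha e^{-|\operatorname{Im}\theta(s)|}.\tag{19}$$

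The same relations show that, for fixed $z$ and $t$, the matrix $M$ is bounded and tends to 1 at infinity. Cauchy's formula gives

$$M(k)=1+\frac1{2\pi i}\int_\Sigma\frac{M_-(s)W(s)}{s-k}\,ds.$$

The Cauchy transform is bounded in $L^2$ between any two horizontal or vertical lines, with an absolute constant. This includes boundary values on the same line. Since $\sup|W|=O(\epsilon)$, the term $(M_--1)W$ can be absorbed. It follows that $\|M-1\|_{L^2}\lesssim\|W\|_{L^2(\Sigma)}$ on every such line, for either boundary value.

Define

$$B(t)=\int_\Sigma(K/|s|)^{2\alpha}e^{-|\operatorname{Im}\theta(s)|}|ds|,$$

so that $\|W\|_{L^2}^2\lesssim B$. On $\Sigma$ we also have

$$\Gamma(s):=\int_J\frac{dk}{|s-k|}\lesssim\frac K{|s|}\log\frac K{\min(1,|\operatorname{Im}s|)}.$$

Now $\epsilon\log K\le2$, and the logarithmic singularity on the segment is square integrable. Hence $\|\Gamma W\|_{L^1}+\|\Gamma W\|^2_{L^2}\lesssim B$. Cauchy's formula then yields

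$$\|M-1\|^2_{L^2(\text{line})}\lesssim B,\qquad \int_J|M-1|\,dk\lesssim\|\Gamma W\|_{L^1}+\|\Gamma W\|_{L^2}\|W\|_{L^2}\lesssim B.\tag{20}$$

Consider the integral of $he^{-i\theta}m_j^2$ over $J_s$. Move its part with $x<k_0$ to $y=1$. On the part with $x>k_0$ use

$$e^{-i\theta}m_j^2=e^{-i\theta}\tilde n_j^2+r^2e^{i\theta}n_j^2+2rn_j\tilde n_j.$$

Move the first term to $y=-1$ and the second to $y=1$. On all the new paths, including their vertical sides, the integrands are $O\big(e^{-|\operatorname{Im}\theta|}(1+|M-1|^2)\big)$. Apart from the sides at the two ends $k_\pm$ of $J_s$, these paths lie in $\Sigma$ and have $|k|\asymp K$.

The third term stays on the real axis, where $|n_j\tilde n_j|=|n_1n_2|\lesssim|M-1|+|M-1|^2$. By (20), the whole integral is at most a constant times

$$B(t)+\sum_\pm(1+|t+4k_\pm z|)^{-1}.$$

The sum has bounded $L^2$ norm. The three parts of $\Sigma$ contribute to $\int_{4Kz}^\infty B^2dt$ as follows.

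- The horizontal rays give a function of $t$ with supremum $O(\min(K,1/z))$ and integral $O(K)$, because $2\alpha>1$. Its squared norm is $O(K\min(K,1/z))$.
- On the vertical rays $|\operatorname{Im}\theta|\ge|y|t$. They give $O(\min(K,1/t))$, with squared norm $O(K)$.
- The segment gives $O((Kz/t)^{2\alpha})$, with squared norm $O(Kz)$.

Averaging over $s$ completes the proof of (16). Solutions of (7) that are bounded in $L^2$ are determined by their initial values, so (13) agrees with (8). Integrating (16) in $z$, we arrive at the following statement.

**Proposition 1.** *Let $A\le K\le A^2$. Let $q_0$ be smooth and compactly supported in $t\le0$, with $\|q_0\|\le K$, and let (15) hold. For large $A$ and either sign of $\sigma$,*

$$\mathcal V[w_h]\lesssim K\log K\,\sup_{J+i[-1,1]}|h|^2.\tag{21}$$

*The constant depends only on $\alpha$ and the constants in (15).*

## 4. Input signal recovery: choice of the filters

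### 4.1. Reflection coefficient of the input signal

To estimate derivatives with respect to the symbols, we introduce complex parameters $|u_j|,|v_j|\le1$ in (11) at $z=0$:

$$q=\sum_j(\rho_j+u_j/\epsilon)e^{i(\phi_j+v_j)}g(t+j),\qquad q^*=\sigma\sum_j(\rho_j+u_j/\epsilon)e^{-i(\phi_j+v_j)}\bar g(t+j).$$

Write $q=\hat qe^{iS}$ and $q^*=\hat q^*e^{-iS}$. Here $S$ is the phase of the envelope on the chirped half-slots and is zero elsewhere. The functions $\hat q,\hat q^*$ have supremum and total variation $O(A)$.

On each chirped half-slot $S'$ is monotone, and it has the same sign in all of them. The reflection $t\to-N-t$ preserves (5), (6) and $\mathcal V$, and reverses this sign. We may therefore choose the sign separately for each family of filters.

Put $\kappa(t)=k+S'(t)/2$. Let $Z$ be a union of at most $N$ intervals, specified below, outside which $A/|\kappa|=o(1)$. Outside $Z$ define

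$$p=\kappa\sqrt{1-qq^*/\kappa^2},\qquad \omega=p-S'/2,\qquad T=1+\frac i{\kappa+p}\begin{pmatrix}0&-q\\q^*&0\end{pmatrix}.$$

On $Z$ put $\omega=k$ and $T=1$. Note that $T\to1$ at the singular end of a chirp. The substitution $f=\exp\{i\int_{-N}^t(k-\omega)\}\,T\zeta$ turns (11) into

$$d\zeta=\operatorname{diag}(0,2i\omega)\,\zeta\,dt+d\mathcal E\,\zeta(t-).$$

On $Z$ the matrix measure $d\mathcal E$ equals $\mathsf q\,dt$. Outside $Z$ it equals $-T^{-1}\dot T\,dt$, where the dot denotes differentiation with the factors $e^{\pm iS}$ held fixed. At a discontinuity of $T$ it has the atom $T(t+)^{-1}T(t-)-1$.

Suppose that $\operatorname{Im}\omega\ge-O(1)$ and that the total variation $|\mathcal E|$ is $o(1)$. Iteration of the Volterra equation gives

$$a=e^{i\int_{-N}^0(k-\omega)dt}\big(1+O(|\mathcal E|)\big),\qquad r=\int e^{2i\Theta(t)}d\mathcal E_{21}(t)+O(|\mathcal E|^2),\qquad \Theta(t)=\int_t^0\omega.\tag{22}$$

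If $u=0$, then $qq^*$ is real, and the Laurent series of $p$ in $\kappa$ shows that $\operatorname{Im}\omega=y(1+o(1))$. In this case the estimate

$$|\mathcal E|\lesssim\epsilon\,(K/|k|)^\alpha\qquad(x\le-K/2,\ y\ge-1)\tag{23}$$

implies all of (15).

We also need an elementary orthogonality property. Let $\Omega$ be real, with $\Omega'(k)=\tau+o(1)$ on $J$ for a fixed $\tau\ne0$. For any fixed continuous function $F$, splitting $J$ into intervals of length $\pi/|\tau|$ gives

$$\int_JF(k/K)e^{2i\Omega(k)}dk=o(K).\tag{24}$$

### 4.2. Radiation of the jumps

Take $K=A/\epsilon$, $S'\le0$ and $Z=\emptyset$. In the quadrant one has $|\kappa|^2\ge|k|^2+S'^2/4$. Monotonicity of $S'$ gives $|\mathcal E|\lesssim A/|k|$, and hence (23).

Since $\partial\omega/\partial(qq^*)=-1/(2p)$, the parameters $u_j$ change $\omega$ by $O(1)$. Thus $r$ is analytic and $O(\epsilon)$ on the whole polydisc of $(u,v)$, for $k\in J+i[-1,1]$.

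Let $k\in J$. The continuous part of $d\mathcal E_{21}$ is $-e^{-iS}\lambda'dt$, with $\lambda=i\hat q^*/(\kappa+p)$, up to a measure of variation $O(\epsilon^3)$. Its phase in (22) has derivative $(2\Theta-S)'=-2p$. Since $\nu\ge3$ on a chirp, we have $|S''|\lesssim|\kappa|^{5/4}$ and $|S'''|\lesssim|\kappa|^{3/2}$. For both types it follows that

$$|\lambda'/p|+|(\lambda'/p)'|\lesssim AK^{-3/2}.$$

Integration by parts shows that the continuous part contributes $o(\epsilon)$.

Let $t_l$ be the points where $q^*$ jumps, counting its value at the singular end of a chirp as zero. Let $\Delta_l(v)$ be the jumps at $u=0$. We have $|\Delta_l(0)|\asymp A$, by (6) for type I and by (3) for type II.

Outside a set of $t$ of measure $o(1)$ one has $p=k(1+o(1))$, and $|p|\gtrsim K$ everywhere. Therefore

$$\Theta(t_l)=\Theta_l(k)-\sigma\frac KkE_l(u)+o(1),\qquad E_l(u)=\sum_j\frac{\rho_ju_j}A\int_{t_l}^0|g(t+j)|^2dt,$$

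where $\Theta_l$ is the real value at $u=0$. The atoms in (22) now give

$$r=-\frac i{2k}\sum_l\Delta_l(v)\exp\Big\{2i\Theta_l(k)-2i\sigma\frac KkE_l(u)\Big\}+o(\epsilon).\tag{25}$$

This holds uniformly on the polydisc, so Cauchy's inequalities allow us to differentiate it at $u=v=0$. In a real direction $(u,v)$ of unit length,

$$dr=-\frac i{2k}\sum_le^{2i\Theta_l}\Big(d\Delta_l(v)-2i\sigma\frac Kk\Delta_l(0)E_l(u)\Big)+o(\epsilon).$$

Since $\partial_k\omega=\kappa/p=1+o(1)$, we have $\Theta_l'=-t_l+o(1)$. By (24), different $l$ are asymptotically orthogonal. The functions $1/k$ and $K/k^2$ are linearly independent, so

$$\int\chi|dr|^2dk\gtrsim\epsilon^2K\Big[\sum_l\big(|d\Delta_l(v)/A|^2+E_l(u)^2\big)-o(1)\Big].$$

The sum is bounded below by a positive constant for both types.

- For type I, $t_l=-l$ and $E_l-E_{l-1}=\rho_lu_l/A$. The forms $d\Delta_0/A,\dots,d\Delta_{N-1}/A$ are triangular in $v$, with bounded entries and diagonal entries of modulus $\asymp1$.
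- For type II, consider the two ends of the flat half of slot $j$. Their forms $E_l$ differ by $\rho_ju_j/(2A)$, and at each of them $|d\Delta_l|\asymp A|v_j|$.

Thus, for all real $u$ and $v$,

$$\int\chi|dr|^2dk\gtrsim\epsilon^2K\,(|u|^2+|v|^2).\tag{26}$$

### 4.3. Radiation of the chirp

For type II, the phases can be read in a much wider band. Take $K=(A/\epsilon)^{1/\alpha}$, $S'\ge0$ and $u=0$. Then $K\le A^2$ for large $A$.

If $y>|x|$, choose $Z=\emptyset$. Then $|\mathcal E|\lesssim A/y$, which gives (23).

If $y\le|x|$, each slot contains one point $\tau_j$ with $S'(\tau_j)=-2x$. Its distance from the singular end is $\asymp|x|^{-1/(\nu+1)}$, and $|S''(\tau_j)|=\mathrm{const}\cdot|x|^{2\alpha}$. Let $Z$ be the union of the intervals

$$Z_j=\{|t-\tau_j|\le\ell|x|^{-\alpha}\},\qquad 1\le\ell\le\epsilon^{-1/3}.$$

The relative variation of $S''$ on $Z_j$ is $O(\ell|x|^{-3/8})$. By monotonicity, $|\operatorname{Re}\kappa|\gtrsim\ell|x|^\alpha$ outside $Z$. Hence the variation of $\mathcal E$ is $O(\ell A|x|^{-\alpha})$ inside $Z$, and $O(A|x|^{-\alpha}/\ell)$ elsewhere, including the atoms. Since $A=\epsilon K^\alpha$, the choice $\ell=1$ proves (23) for all complex $|v_j|\le1$.

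For $k\in J$ choose $\ell=\epsilon^{-1/3}$. Equation (22) becomes

$$r=\sigma\,\mathcal F(k)\sum_j\rho_je^{-i(\phi_j+v_j)}e^{2i\Theta(\tau_j)}+O(\epsilon^{4/3}),\qquad \mathcal F=\int_{Z_j}e^{-iS(t)-2ik(t-\tau_j)}dt.\tag{27}$$

The integral $\mathcal F$ does not depend on $j$. Its phase is stationary at $\tau_j$ and differs from a quadratic polynomial by $O(\ell^3K^{-3/8})$. The Fresnel integral therefore gives

$$|\mathcal F|^2=\frac{2\pi+o(1)}{|S''(\tau_j)|}\asymp\frac{\epsilon^2}{A^2}.$$

The difference $\Theta(\tau_j)-\Theta(\tau_l)$ equals $(j-l)k$ plus an integral of $\omega-k$. The $k$-derivative of this integral is $o(1)$. Indeed, $\partial_k(\omega-k)=O(\epsilon^2)$, while $|\omega-k|\lesssim A$ and the ends of the intervals $Z_j$ move with speed $O(1/K)$.

We may thus differentiate (27) in $v$ by Cauchy's inequalities and apply (24). This proves (26), with $u=0$, for the present value of $K$.

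### 4.4. The filters

Estimate (21) applies to our discontinuous signals in both bands. To see this, multiply the envelope by smooth real cutoffs of uniformly bounded variation that vanish near its jumps and singular ends. For type I, also mollify it. The resulting smooth signals converge to $q_0$ in $L^1\cap L^2$.

The proofs of (23) use only the supremum and total variation of $\hat q$ and $\hat q^*$, so (15) holds uniformly for these approximations. For fixed $h$, their filters (13) are bounded in $L^2$ by (16) and converge pointwise, hence weakly. Their propagators converge in norm by Sec. 3.1. Weak lower semicontinuity of the norm and Fatou's lemma give (21) in the limit.

In either band, let $\partial_i$ run over the derivatives in the parameters used there, and put

$$G_{il}=\operatorname{Re}\int\chi\,\overline{\partial_ir}\,\partial_lr\,dk,\qquad h_i=\sum_l(G^{-1})_{il}(\partial_lr)^\sharp.$$

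By (26), $\|G^{-1}\|\lesssim1/(\epsilon^2K)$. By Cauchy's inequalities, $\partial_lr=O(\epsilon)$ on $J+i[-1,1]$. Hence $|h_i|\lesssim1/(\epsilon K)$ there. Equations (14) and (21) give

$$(w_{h_i},\partial_lq_0)=\delta_{il},\qquad \mathcal V[w_{h_i}]\lesssim\epsilon^{-3}/K.$$

Take the amplitude filters from Sec. 4.2 and divide them by $\epsilon$. Take the phase filters from Sec. 4.2 for type I and from Sec. 4.3 for type II. We have proved the following.

**Proposition 2.** *For an envelope of type I or II, large $A$, and every point of $\mathcal A$, there are filters $w_j^\rho,w_j^\phi\in L^2$ such that*

$$(w_j^\rho,\partial_{\rho_l}q_0)=\delta_{jl},\qquad (w_j^\rho,\partial_{\phi_l}q_0)=0,\qquad (w_j^\phi,\partial_{\phi_l}q_0)=\delta_{jl},\tag{28}$$

$$\mathcal V[w_j^\rho]\lesssim A^{-1}\log^4A,\qquad \mathcal V[w_j^\phi]\lesssim A^{-1/\alpha}\log^2A.\tag{29}$$

## 5. Correlators and mutual information

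Let $x_j$ and $y_j$ be the radial and tangential noises $\sqrt{Q_1}(w_j^\rho,\xi)$ and $\sqrt{Q_1}\rho_j(w_j^\phi,\xi)$, expressed in the original units. Equations (10) and (29) give, for every $\Pi$,

$$\langle x_j^2\rangle\lesssim\frac{QL}{T_0}\,\frac{\log^4A}{(\widetilde\beta\mu)^{1/2}},\qquad \langle y_j^2\rangle\lesssim\frac{QL}{T_0}\,\frac{(\mu/\widetilde\beta)^{1/(\nu+2)}\log^2A}{\widetilde\beta}.\tag{30}$$

In [5], the radial variance is $QL/(2T_0)$, and the tangential variance grows as $\mu^2$, with a relative correction of order $\widetilde\beta\mu$. The bounds (30) become smaller than these leading terms as soon as $\widetilde\beta\mu$ exceeds a power of $\log A$.

Two limitations follow from the fact that $iq$ solves (7). Both refer to the white-noise value of (10), obtained by setting $\Pi=1$.

- The filter $w=q_0$ evolves as $w(z)=q(z)$. For one pulse, projection on the envelope therefore has radial variance exactly $QL/(2T_0)$ at every dispersion. No higher correction to [5] can produce the decrease in (30).
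- Any filter with $(w,iq_0)=1$ has $\|w(z)\|^2\ge1/(NA^2)$. The exponent $1/\alpha$ in (29) thus approaches its best possible value 2 as $\nu\to\infty$.

We now pass to the mutual information of the full nonlinear channel. By continuity of $U$ and compactness, we can choose finitely many disjoint closed cubes in $\mathcal A$ with the following properties. They fill at least half of its volume. On each cube, one fixed family from Proposition 2 satisfies (29) with the constant doubled.

Divide each filter by the square root of its bound. For each cube this defines a real-linear map $\mathcal T:L^2\to\mathbb R^{2N}$ with $\langle|\mathcal T\xi|^2\rangle\le N$. The matrix in (28) is block triangular, and the Jacobian of polar coordinates is at most $A^N$. Hence the linear map from the symbols to $\mathcal Tq_0$ has determinant of modulus

$$\gtrsim\big(A^{\frac1{2\alpha}-\frac12}\log^{-3}A\big)^N=\big(A^{\frac\nu{2(\nu+2)}}\log^{-3}A\big)^N.$$

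In each cube select the symbol vectors for which $\mathcal Tq_0\in\sqrt{Q_1}\,\mathbb Z^{2N}$. Let the input $C$ be uniform on all the selected vectors. Counting lattice points gives, for small $Q_1$,

$$H[C]\ge N\Big(\log\frac{A^2}{Q_1}+\frac\nu{2(\nu+2)}\log A-3\log\log A\Big)-O(1).\tag{31}$$

The same count gives $H[C]\le N\log(1/Q_1)+O_A(1)$.

The detector finds the cube whose signals are closest to $\widetilde q_0$ and rounds $\mathcal T\widetilde q_0/\sqrt{Q_1}$ to an integer vector. Its output $\widetilde C$ consists of this cube and this vector. Neither the input nor the detector involves $\Pi$.

Consider the event $\mathcal G=\{\|\mathcal Z\|_{\mathcal X}\le Q_1^{-1/8}\}$. Its complement has probability $O_\Pi(Q_1^{1/4})$. On $\mathcal G$, Eq. (9) shows that the cube is identified correctly for small $Q_1$, because $\xi$ is a bounded linear function of $\mathcal Z$. It also shows that the error $\mathbf e\in\mathbb Z^{2N}$ of the integer vector satisfies

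$$|\mathbf e|\le|\mathcal T\xi|+\sqrt{2N}+O_A(Q_1^{1/4}).$$

For small $Q_1$, the integer vector $\mathbf e\mathbf 1_{\mathcal G}$ therefore has second moment $O(1)$, and hence entropy $O(1)$. On $\mathcal G$, the pair $(\widetilde C,\mathbf e)$ determines $C$. Consequently

$$H[C|\widetilde C]\le\log2+H[\mathbf e\mathbf 1_{\mathcal G}]+\Pr(\mathcal G^c)\,H[C]=O(1)$$

for all sufficiently small $Q_1$. Subtracting this from (31) and using $A^2/Q_1=\widetilde\beta\,\mathrm{SNR}$, we obtain the main result.

**Theorem.** *Fix $N\ge1$ and an envelope $g$ of type I ($\nu=0$) or type II ($\nu\ge3$). There is a constant $c=c(N,g)$ with the following property. Let $\beta$ have either sign, $0<\widetilde\beta\le1$ and $\mu/\widetilde\beta\ge c$. Then there are input distributions with $|C_j|^2\le P$ and detectors of unlimited bandwidth, depending on $Q$ but not on $\Pi$, such that for every finite-rank cutoff $\Pi$,*

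$$\liminf_{Q\to0}\Big[\frac1NI(C;\widetilde C)-\log\mathrm{SNR}\Big]\ \ge\ \log\widetilde\beta+\frac{\nu}{4(\nu+2)}\log\frac\mu{\widetilde\beta}-3\log\log\frac\mu{\widetilde\beta}-c.\tag{32}$$

*In particular, at any fixed nonzero dispersion with $\widetilde\beta\le1$, the coefficient of $\log P$ in the weak-noise rate per symbol is at least 1 for type I and at least $\frac54-\frac1{2(\nu+2)}$ for type II.*

## 6. Concluding remarks

For the envelope (3), the gain requires both nonlinearity and dispersion. At $\gamma=0$, the white-noise channel has pre-log 1. At $\beta=0$, with $\Pi$ the projection on the span of the pulses, any envelope of constant modulus gives $N$ independent per-sample channels, for which [3] found the $\log\log P$ law. An arbitrarily small fixed dispersion raises the pre-log to at least 1 for the rectangle and to nearly $5/4$ for (3) with large $\nu$.

The theorem takes $Q\to0$ at fixed $P$ and $N$, and we have not estimated how small $Q$ must be. The detector uses the slowly decaying spectral tails of the pulses, with a bandwidth and an observation time that grow with $P$. Thus (32) is consistent with [13], and it does not cover the untruncated Gaussian envelope. The exponent of the phase correlator is asymptotically optimal among linear filters. We have no corresponding converse for the amplitude correlator, so the optimality of $5/4$ remains open.
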